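\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\calN}{\mathcal N}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

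\title{Entropy Regularized Optimal Transport Independence Criterion\\
in High Dimension: Exact Power and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic power of the permutation test based on the entropy regularized optimal transport independence criterion when the dimension grows with the sample size $n$. The result covers every sequence of regularization parameters $\varepsilon\ge0$. The data are isotropic Gaussian vectors with a diffuse cross-covariance, and the cost is scaled as in the median heuristic. The power has a phase transition at $\varepsilon=4/\log n$. Above this value the test is minimax optimal, with the exact constant. Below it the detection boundary deteriorates polynomially, and the unregularized Wasserstein test needs the square of the optimal sample size. This loss is caused by the norms of the observations. Once the data are projected on a sphere, the test is rate optimal for every $\varepsilon$, and even the unregularized test has efficiency $0.8906\ldots$ relative to the best possible test. The proofs use a closed form for the statistic at small $\varepsilon$ and a graph expansion that is uniform in $n$ and $\varepsilon$.
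\end{abstract}

\section{Introduction}

The Wasserstein distance between a joint distribution and the product of its marginals is a natural measure of dependence \citep{mordantsegers,nies,catalano}. Its empirical version converges slowly in high dimension. For this reason \citet{liu} replaced it with the Sinkhorn divergence \citep{feydy}, which gives the entropy regularized optimal transport independence criterion (ETIC). They proved that ETIC can be estimated at the rate $n^{-1/2}$, and they applied the resulting test to $64$ pairs of text embeddings of dimension $768$.

Their bound has a constant that grows with the dimension, and it gives no information on an experiment of this shape. It leaves three questions open. How powerful is the ETIC test in high dimension? How much regularization does it need? Does the unregularized test actually lose power, or is it only the estimate that is poor? Bounds on the estimation error cannot settle these questions, because a permutation test ignores any error that all permuted samples share.

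We answer the three questions in the Gaussian model commonly used to study high-dimensional independence tests. Let $\rho$ be the mean squared canonical correlation between the two vectors. No test can detect $\rho\ll1/n$ uniformly.
\begin{enumerate}[label=(\roman*)]
\item The ETIC test attains the minimax power curve if and only if $\log n-4/\varepsilon\to\infty$.
\item As $\varepsilon$ decreases from $4/\log n$ to $2/\log n$, its detection boundary moves from $\rho\asymp n^{-1}$ to $\rho\asymp n^{-1/2}$. It stays there down to $\varepsilon=0$.
\item If each observation is first rescaled to a common length, the transition disappears. Regularization then saves at most $11\%$ of the sample.
\end{enumerate}
To our knowledge, this is the first exact power analysis in growing dimension of a test based on the transport cost between the joint distribution and the product of marginals.

\paragraph{Outline.}
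Section~\ref{sec:setting} describes the test, the model and the best achievable power. Section~\ref{sec:main} states the two main theorems and the two structural results behind them. Complete proofs are in the Appendix.

\paragraph{Related Work.}
For fixed dimension and fixed $\varepsilon$, \citet{goldfeld} found the null limit of the ETIC statistic. \citet{rigollet} gave dimension-free estimation bounds for entropic transport, and \citet{mordant} studied decreasing regularization in fixed dimension.

Distance covariance \citep{srb} and the Hilbert--Schmidt independence criterion \citep{gretton} are well understood in high dimension \citep{sr,zhu,gao}. The closest result is that of \citet{hanshen}. They show that, for Gaussian data, a large class of kernel tests with bandwidth comparable to the typical distance share one power curve. In our model its parameter is $n\rho/\sqrt2$. The matching minimax rate is due to \citet{ramdas}. Kernel statistics are explicit U-statistics, whereas ETIC is the value of optimization problems with a growing number of variables. Our results show where ETIC follows the common curve and what replaces that curve elsewhere.

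We borrow several ideas. High-dimensional samples are close to regular simplices \citep{hmn}, and their kernel matrices can be expanded entrywise with the diagonal treated separately \citep{elkaroui}. \citet{landa} showed that Sinkhorn scaling removes the effect of varying noise norms from a Gaussian kernel whose diagonal is set to zero. ETIC keeps the diagonal, and this is the origin of the transition. The coupling in Proposition~\ref{prop:frozen} is an entropic version of one used by \citet{nies} to bound the transport dependency from above.

\section{The ETIC Test in High Dimension}\label{sec:setting}

\paragraph{Notation.}
We write $\Av_i$ for the average over $i\in[n]$, and $\Av_{ij}$ for the average over $[n]^2$. For a matrix $x$, put $x_{i\cdot}:=\Av_jx_{ij}$, and define $x_{\cdot j}$ and $x_{\cdot\cdot}$ likewise. Its doubly centered version is $\tilde x_{ij}:=x_{ij}-x_{i\cdot}-x_{\cdot j}+x_{\cdot\cdot}$. A function of two independent random variables is doubly centered in the same way, with conditional expectations in place of averages. The letters $Z,Z',Z_1,Z_2,\dots$ denote independent standard normal variables, $\Phi$ is their distribution function, and $z_\alpha:=\Phi^{-1}(1-\alpha)$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

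\paragraph{ETIC.}
Let $\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d.\ sample in $\reals^d\times\reals^d$. Put $\hat P:=\Av_i\delta_{(X_i,Y_i)}$ and $\hat Q:=\Av_{ij}\delta_{(X_i,Y_j)}$. For $\varepsilon\ge0$, define
\[
S_\varepsilon(P,Q):=\min_{\gamma\in\Pi(P,Q)}\Big[\int c\,d\gamma+\varepsilon\KL(\gamma\Vert P\otimes Q)\Big],\qquad
c((x,y),(x',y')):=\frac{\norm{x-x'}^2+\norm{y-y'}^2}{2d},
\]
where $\Pi(P,Q)$ is the set of couplings. The statistic of \citet{liu} is
\[
T_n:=S_\varepsilon(\hat P,\hat Q)-\tfrac12S_\varepsilon(\hat P,\hat P)-\tfrac12S_\varepsilon(\hat Q,\hat Q).
\]
In our model the median squared distance within each sample is close to $2d$. Thus $\varepsilon$ corresponds to the multiplier of the median heuristic in their experiments. At $\varepsilon=0$, $T_n$ is a squared Wasserstein distance.

\paragraph{Permutation Test.}
For a permutation $\pi$ of $[n]$, the superscript $\pi$ means that $Y_i$ is replaced by $Y_{\pi(i)}$. Fix $\alpha\in(0,1)$. The \emph{ETIC test} rejects independence when $T_n$ exceeds the $(1-\alpha)$-quantile of the $n!$ values $T_n^\pi$. It has level $\alpha$ for every $n$. We call a statistic \emph{invariant} if it does not depend on $\pi$. The symbol $I_n$ denotes an invariant statistic that may change from line to line. Subtracting $I_n$ from $T_n$ does not change the test.

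We run the test either on the \emph{raw data}, or on the \emph{normalized data}
\[
X_i^\circ:=\sqrt d\,X_i/\norm{X_i},\qquad Y_i^\circ:=\sqrt d\,Y_i/\norm{Y_i}.
\]

\paragraph{Model.}
Under $\Prob_\Sigma$, the pair $(X_i,Y_i)$ is jointly Gaussian with marginals $\calN(0,\Id)$ and cross-covariance $\Sigma\in\reals^{d\times d}$. The null is $\Prob_0$. We measure the signal by $\rho:=\norm\Sigma_F^2/d$. The quantities $d$, $\Sigma$ and $\varepsilon$ depend on $n$, and all limits are taken as $n\to\infty$.

\begin{assumption}\label{asmp}
We assume that
\begin{enumerate}[label=(\roman*)]
\item $d/(\sqrt n\log^2n)\to\infty$;
\item $\norm\Sigma_\op\to0$ and $\norm\Sigma_\op/\norm\Sigma_F\to0$.
\end{enumerate}
\end{assumption}

Part (i) allows $d\asymp n$ and puts no upper bound on $d$. Part (ii) says that the dependence is spread over many weak directions. An example is $\Sigma=\sqrt\rho\,O$ with $O$ orthogonal and $\rho\to0$.

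\paragraph{Power Envelope.}
Our benchmark is the following version of the lower bound of \citet{ramdas}, with the exact constant.

\begin{proposition}\label{prop:envelope}
Suppose that Assumption~\ref{asmp} holds and $n\rho=O(1)$. Every sequence of tests $\varphi_n$ with $\E_0\varphi_n\le\alpha$ satisfies
\[
\inf_{O,O'\text{ orthogonal}}\E_{O\Sigma O'}\varphi_n\le\Phi\big(n\rho/\sqrt2-z_\alpha\big)+o(1).
\]
\end{proposition}

The ETIC test depends only on the two Gram matrices, so it has the same power at all the alternatives $O\Sigma O'$.

\section{Main Results}\label{sec:main}

Throughout, $\varepsilon=\varepsilon_n\in[0,\infty)$ is an arbitrary sequence, and
\[
t:=1/\varepsilon,\qquad \beta:=t/\sqrt d .
\]
Both are infinite when $\varepsilon=0$.

\paragraph{Raw Data.}
The first theorem gives the power of the test on its own detection boundary.

\begin{theorem}\label{thm:raw}
Under Assumption~\ref{asmp}, there are numbers $r_n$, depending only on $(n,d,\varepsilon)$, such that
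\[
r_n\asymp\frac1n+\frac1{\sqrt n}\min\Big\{1,\frac{e^{2/\varepsilon}}n\Big\}
\]
and, whenever $\rho=O(r_n)$, the ETIC test on the raw data has power $\Phi(\rho/r_n-z_\alpha)+o(1)$. If $e^{2/\varepsilon}=o(n)$, then
\[
r_n=(1+o(1))\,\frac{\sqrt2}n\sqrt{1+\frac{2e^{4/\varepsilon}}n}.
\]
In particular, if $n\rho$ has a positive finite limit, the test attains the envelope of Proposition~\ref{prop:envelope} if and only if $\log n-4/\varepsilon\to\infty$. Its power then tends to $\alpha$ if instead $\log n-4/\varepsilon\to-\infty$.
\end{theorem}

The numbers $r_n$ are given for all $\varepsilon$ by \eqref{eq:r1} and \eqref{eq:r2}. Table~\ref{tab} lists the regimes.

\begin{remark}
For $n=64$ the critical value $4/\log n$ is about $0.96$. It lies inside the range $[0.25,4]$ explored by \citet{liu}.
\end{remark}

\paragraph{Normalized Data.}
Define the convex functions
\begin{equation}\label{eq:psi}
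\psi_\beta(w):=\frac{1+\beta}{\beta^2}\log\cosh\frac{\beta w}2,\qquad \psi_0(w):=\frac{w^2}8,\qquad\psi_\infty(w):=\frac{|w|}2 .
\end{equation}
Let $\eff(\beta)$ be the correlation between $ZZ'$ and the doubly centered version of $-\psi_\beta(Z-Z')$.

\begin{theorem}\label{thm:sphere}
Suppose that Assumption~\ref{asmp} holds and $n\rho=O(1)$. The ETIC test on the normalized data has power
\[
\Phi\Big(\eff(\beta)\,\frac{n\rho}{\sqrt2}-z_\alpha\Big)+o(1).
\]
The function $\eff$ is continuous and strictly decreasing on $[0,\infty]$, with
\[
\eff(0)=1,\qquad \eff(\infty)=\frac1{2\sqrt{1+\pi/3-\sqrt3}}=0.8906\ldots
\]
\end{theorem}

\begin{remark}
The number $\eff(\beta)$ is a ratio of sample sizes. On normalized data, the Wasserstein test matches the best possible test with $12.3\%$ more observations. This holds although its statistic is useless as an estimate: under independence it tends to $1$ by Proposition~\ref{prop:frozen}, while its population value is $0$. The constant $\eff(\infty)$ also appears in \citet{srb}, as the slope at zero of the distance correlation of a bivariate normal distribution.
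\end{remark}

\begin{table}[t]
\caption{The scale $r$ in the power curve $\Phi(\rho/r-z_\alpha)$ when $\varepsilon=\kappa/\log n$. The best possible value is $\sqrt2/n$.}
\label{tab}
\begin{center}
\begin{tabular}{lccccc}
\toprule
& $\kappa>4$ & $\kappa=4$ & $2<\kappa<4$ & $0<\kappa\le2$ & $\kappa=0$\\
\midrule
\textbf{Raw} & $\sqrt2/n$ & $\sqrt6/n$ & $2n^{2/\kappa-3/2}$ & $\asymp n^{-1/2}$ & $\asymp n^{-1/2}$\\
\textbf{Normalized} & $\sqrt2/n$ & $\sqrt2/n$ & $\sqrt2/n$ & $\sqrt2/n$ & $\approx1.123\,\sqrt2/n$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Structure of the Statistic.}
Both theorems come from two deterministic results. They hold for any data set, and together they cover all values of $\varepsilon$. The first says that, for small $\varepsilon$, the atom $(X_i,Y_j)$ is sent to $(X_i,Y_i)$ or to $(X_j,Y_j)$. The statistic then has a closed form, which takes $O(n^2)$ operations given the distances.

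\begin{proposition}\label{prop:frozen}
Put $a_{ij}:=\norm{X_i-X_j}^2/2d$ and $b_{ij}:=\norm{Y_i-Y_j}^2/2d$. Suppose that $a_{ij},b_{ij}\in[0.9,1.1]$ for all $i\ne j$. If $\varepsilon=0$, then $T_n=\Av_{ij}\min\{a_{ij},b_{ij}\}$. If $\varepsilon>0$, then
\[
\Big|T_n-I_n+\varepsilon\Av_{ij}\log\cosh\frac{a_{ij}-b_{ij}}{2\varepsilon}\Big|\le2\varepsilon ne^{-t/2}.
\]
\end{proposition}

The second result expands $T_n$ around a pair of regular simplices. The deviation from them is measured by
\[
\xi_{ij}:=\frac{\ip{X_i,X_j}-d\,\delta_{ij}}{\sqrt d},\qquad \eta_{ij}:=\frac{\ip{Y_i,Y_j}-d\,\delta_{ij}}{\sqrt d}.
\]
A \emph{graph} $G$ is a finite multigraph, with loops allowed, whose edges are split into two classes $E_x$ and $E_y$. For symmetric $n\times n$ matrices $x$ and $y$, its \emph{graph average} is
\[
h_G(x,y):=\Av_{\phi}\prod_{\{a,b\}\in E_x}x_{\phi(a)\phi(b)}\prod_{\{a,b\}\in E_y}y_{\phi(a)\phi(b)},
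\]
where $\phi$ runs over all maps from the vertices to $[n]$. The regularization enters through
\[
\theta:=\frac{e^t-1}{n+2(e^t-1)},\qquad s:=\frac{e^{2t}-1}{n+e^{2t}-1},\qquad\omega_n:=(\theta,s,1/n),
\]
and through the coefficients
\begin{equation}\label{eq:AB}
A:=\frac{1-s}2+\theta^2,\qquad B:=\frac{s(1-s)}{2(1+s)}+\frac{\theta^2(1-\theta)^2}{1-2\theta^2}.
\end{equation}

\begin{proposition}\label{prop:expansion}
For each $k\ge2$ there is a finite sum $\Lambda_k(\omega;x,y)=\sum_Gc_G(\omega)h_G(x,y)$ over graphs with $k$ edges, with the following properties. The graphs and the functions $c_G$ do not depend on $n$, and each $c_G$ is Lipschitz on $\Omega:=[0,\frac12]\times[0,1]\times[0,\frac14]$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item Let $n\ge4$ and $\varepsilon>0$. If $\Delta:=\beta\max_{i,j}\max\{|\xi_{ij}|,|\eta_{ij}|\}$ is below an absolute constant, then for every $m\ge2$,
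\[
\Big|tT_n-I_n-\sum_{k=2}^m\beta^k\Lambda_k(\omega_n;\xi,\eta)\Big|\le C_m\Delta^{m+1},
\]
where $C_m$ depends only on $m$.
\item Up to an invariant term, $\Lambda_2((\theta,s,0);x,y)=A\Av_{ij}\tilde x_{ij}\tilde y_{ij}+B\Av_i\tilde x_{ii}\tilde y_{ii}$.
\item Only loopless graphs occur in $\Lambda_k((0,0,0);\cdot)$, and $\Lambda_3((0,1,0);\cdot)$ is invariant.
\end{enumerate}
\end{proposition}

Part (ii) explains the transition. The first term is the optimal statistic, and it fluctuates on the scale $A/n$. The second term is essentially the sample covariance of $\norm{X_i}^2$ and $\norm{Y_i}^2$, and it fluctuates on the scale $B/\sqrt n$. Since $B/A\asymp s$, the second term takes over when $s\approx n^{-1/2}$, that is, when $e^{4/\varepsilon}\approx n$. Normalization removes it. The main difficulty is that $A$ can be as small as $n^{-1/2}$, while the higher-order coefficients need not be small. Part (iii) supplies the cancellations we need.

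\paragraph{Conclusion.}
On raw high-dimensional data, entropic regularization improves the sample complexity of the Wasserstein independence test quadratically, and $4/\log n$ is the amount required. On normalized data it improves only the constant. Propositions~\ref{prop:frozen} and~\ref{prop:expansion} need no distributional assumption, but our power calculations are limited to isotropic Gaussian marginals of equal dimension. Other marginals, and dimensions of order $\sqrt n\log^2n$ or less, remain open.

\clearpage
\appendix

\section{Properties of the ETIC Statistic}

\begin{proof}[Proof of Proposition~\ref{prop:frozen}]
Let $\varepsilon>0$. A coupling of $\hat Q$ and $\hat P$ is a family of probability vectors $\gamma(\cdot\mid i,j)$ on $[n]$ such that $\Av_{ij}\gamma(k\mid i,j)=1/n$ for all $k$. Its objective value is
\[
\Av_{ij}\sum_k\gamma(k\mid i,j)\big[a_{ik}+b_{jk}+\varepsilon\log(n\gamma(k\mid i,j))\big].
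\]
Dropping the marginal constraint gives
\[
S_\varepsilon(\hat P,\hat Q)\ge\varepsilon\log n-\varepsilon\Av_{ij}\log\sum_{k\in[n]}e^{-t(a_{ik}+b_{jk})}.
\]
Now take $\gamma(k\mid i,j)$ proportional to $e^{-t(a_{ik}+b_{jk})}$ for $k\in\{i,j\}$, and zero for other $k$. Since $a$ and $b$ are symmetric, $\gamma(i\mid i,j)+\gamma(i\mid j,i)=1$ for $i\neq j$. Also $\gamma(i\mid i,i)=1$. Hence $\gamma$ is a coupling, and
\[
S_\varepsilon(\hat P,\hat Q)\le\varepsilon\log n-\varepsilon\Av_{ij}\log\sum_{k\in\{i,j\}}e^{-t(a_{ik}+b_{jk})}.
\]
The last sum equals $1$ if $i=j$. Otherwise it equals $2e^{-t(a_{ij}+b_{ij})/2}\cosh(t(a_{ij}-b_{ij})/2)$. It is always at least $e^{-1.1t}$, and the omitted terms add up to at most $ne^{-1.8t}$. So the two bounds differ by at most $\varepsilon ne^{-0.7t}$.

The same argument with the identity coupling gives $|S_\varepsilon(\hat P,\hat P)-\varepsilon\log n|\le\varepsilon ne^{-1.8t}$. Since $S_\varepsilon(\hat Q,\hat Q)$ and $\Av_{ij}(a_{ij}+b_{ij})$ are invariant, the claim for $\varepsilon>0$ follows. Letting $\varepsilon\to0$ in the two bounds gives the other claim.
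\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
\emph{Step 1. Dual problems written with averages.}
Put $(x,y)=\beta(\xi,\eta)$ and $w=x+y$. Then $t\ip{X_i,X_j}/d=t\delta_{ij}+x_{ij}$, and similarly for $Y$. The squared norms in the cost cancel in $T_n$. Duality therefore gives $tT_n=I_n+\frac12F_1-F_2$, where
\begin{align*}
F_1&=\min_{f\in\reals^n}\big[\log\Av_{ij}e^{2t\delta_{ij}+w_{ij}+f_i+f_j}-2\bar f\,\big],\\
F_2&=\min_{f\in\reals^n}\big[\Av_{ij}\log\Av_ke^{t\delta_{ik}+t\delta_{jk}}g_{ijk}-\bar f\,\big].
\end{align*}
Here $\bar f:=\Av_if_i$ and $g_{ijk}:=e^{x_{ik}+y_{jk}+f_k}$. In $F_1$ the two potentials are taken equal, which symmetry and convexity allow.

From now on, let $\omega=(\theta,s,\nu)$ be a free parameter in $\Omega$, and let $x,y$ be arbitrary symmetric matrices. Define
\begin{align*}
M_{ij}&:=(1-2\theta)\Av_kg_{ijk}+\theta g_{iji}+\theta g_{ijj},\qquad M'_i:=(1-s)\Av_kg_{iik}+sg_{iii},\\
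\Psi_1&:=\log\big[(1-s)\Av_{ij}e^{w_{ij}+f_i+f_j}+s\Av_ie^{w_{ii}+2f_i}\big]-2\bar f,\\
\Psi_2&:=\Av_{ij}\log M_{ij}+\nu\Av_i(\log M'_i-\log M_{ii})-\bar f .
\end{align*}
Separating the terms with coinciding indices shows that, at $\omega=\omega_n$, the objectives of $F_1$ and $F_2$ equal $\Psi_1$ and $\Psi_2$ up to constants depending only on $(n,t)$.

\emph{Step 2. Uniform analyticity.}
Let $\Psi$ be $\Psi_1$ or $\Psi_2$. It does not change when a constant is added to $f$. So the zeros of
\[
\Gamma(f;x,y):=n\nabla_f\Psi+\bar f\,\mathbf 1
\]
are the critical points of $\Psi$ with $\bar f=0$. In each coordinate $\Gamma_l$, the factor $n$ removes one average. For example,
\[
n\,\partial_{f_l}\Av_{ij}\log M_{ij}=(1-2\theta)\Av_{ij}\frac{g_{ijl}}{M_{ij}}+\theta\Av_j\frac{g_{ljl}}{M_{lj}}+\theta\Av_i\frac{g_{ill}}{M_{il}}.
\]
Thus $\Psi$ and $\Gamma$ depend on $n$ only through the range of the averages.

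Allow the entries of $f,x,y$ to be complex with modulus below $1/20$. Every denominator, and every argument of a logarithm, is then within $1/4$ of $1$. Hence $\Psi$ and $\Gamma$ are holomorphic and bounded in the supremum norm by an absolute constant.

By symmetry, $\Gamma(0;0,0)=0$. Let $J:=\mathbf 1\mathbf 1^\top/n$. Expanding $\Psi$ to second order in $f$ gives
\[
\mathcal L:=D_f\Gamma(0;0,0)=\lambda(\Id-J)+J,\qquad
\lambda=\begin{cases}2(1+s)&\text{for }\Psi_1,\\ 1-2\theta^2+\nu(4\theta^2-s^2)&\text{for }\Psi_2.\end{cases}
\]
In both cases $\lambda\ge1/4$. So $\mathcal L^{-1}=\lambda^{-1}(\Id-J)+J$ has norm at most $9$ on $\ell^\infty$.

By Cauchy's estimates, $f\mapsto f-\mathcal L^{-1}\Gamma(f;x,y)$ is a contraction of an $\ell^\infty$-ball of absolute radius, provided the entries of $x$ and $y$ are below an absolute constant. Its fixed point $f(x,y)$ is holomorphic. The critical value $\Psi^*(x,y):=\Psi(f(x,y);x,y)$ is therefore holomorphic and bounded. When $x,y$ are real and either $\omega=\omega_n$ or $\nu=0$, the function $\Psi$ is convex in $f$, and $\Psi^*$ is its minimum.

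Let $\Lambda_k$ be the homogeneous part of degree $k$ of $\frac12\Psi_1^*-\Psi_2^*$. Cauchy's estimates bound the Taylor remainder after degree $m$ by $C_m\Delta^{m+1}$.

\emph{Step 3. Graph structure.}
A \emph{pinned} graph average is a vector indexed by $l\in[n]$, defined as $h_G$ but with one vertex mapped to $l$. We claim that the degree $k$ part $f^{(k)}$ of $f(x,y)$ is a finite combination of pinned averages of graphs with $k$ edges. We also claim that the coefficients are polynomials in $\omega$ and $1/\lambda$ that do not depend on $n$.

Expand the exponentials and reciprocals in $\Gamma_l$. Each homogeneous term is a finite combination of products of entries of $f,x,y$, averaged over all indices other than $l$. The degree $k$ part of the equation $\Gamma=0$ expresses $\mathcal Lf^{(k)}$ through such terms, with $f$ replaced by $f^{(1)},\dots,f^{(k-1)}$. Substituting a pinned average for $f_i$ attaches its graph at the vertex $i$. Applying $J$ frees the pinned vertex, and we then pin a new isolated vertex. The claim follows by induction.

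Substituting into $\Psi$ gives the stated form of $\Lambda_k$. A graph with one edge involves only $x$ or only $y$, so $\Lambda_1$ is invariant. This completes the proof of (i). At $\omega=(0,0,0)$ the formulas contain no matrix entry with a repeated index, so the induction never creates a loop. This proves the first half of (iii).

\emph{Step 4. The quadratic term.}
Let $\nu=0$. Replacing $x_{ij}$ by $x_{ij}+p_i+p_j$ and $f$ by $f-p$ adds $2\Av_ip_i$ to both $\Psi_1$ and $\Psi_2$. The same holds for $y$. Such a replacement changes only the linear terms, so we may assume that $x$ and $y$ are doubly centered.

The quadratic part of a log-moment generating function is half a variance. For $\bar f=0$, up to invariant terms not involving $f$, the quadratic parts are therefore
\begin{align*}
\Psi_1:&\quad(1-s)\Av_{ij}x_{ij}y_{ij}+s\Av_ix_{ii}y_{ii}+(1+s)\Av_if_i^2+2s\Av_if_iw_{ii},\\
\Psi_2:&\quad-\theta^2\Av_{ij}x_{ij}y_{ij}+\tfrac12(1-2\theta^2)\Av_if_i^2+\theta(1-\theta)\Av_if_iw_{ii}.
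\end{align*}
Let $v:=\Av_iw_{ii}^2-(\Av_iw_{ii})^2$, which equals $2\Av_ix_{ii}y_{ii}$ up to an invariant term. The minima of the terms involving $f$ are, respectively,
\[
-\frac{s^2}{1+s}\,v\qquad\text{and}\qquad-\frac{\theta^2(1-\theta)^2}{2(1-2\theta^2)}\,v .
\]
Forming $\frac12\Psi_1^*-\Psi_2^*$ gives (ii).

\emph{Step 5. The cubic term at $\omega=(0,1,0)$.}
Here $\Psi_1^*=\Av_iw_{ii}$ by Jensen's inequality, and this is linear. By duality,
\[
\Psi_2^*(x,y)=\max\big\{\E[x_{\mathsf{ik}}+y_{\mathsf{jk}}]-\MI(\mathsf k;(\mathsf i,\mathsf j))\big\}.
\]
The maximum is over random indices with $(\mathsf i,\mathsf j)$ uniform on $[n]^2$ and $\mathsf k$ uniform on $[n]$, and $\MI$ is the mutual information. Since $\mathsf i$ and $\mathsf j$ are independent, $\MI(\mathsf k;(\mathsf i,\mathsf j))\ge\MI(\mathsf k;\mathsf i)+\MI(\mathsf k;\mathsf j)$. It follows that
\[
\Psi_2^*(x,0)+\Psi_2^*(0,y)-\Psi_2^*(x,y)\ge0 .
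\]
The left side vanishes when $x=0$ and when $y=0$. Being nonnegative, it also has zero gradient on these two subspaces. Hence each of its Taylor terms has degree at least two in $x$ and at least two in $y$. So the cubic part of $\Psi_2^*(x,y)$ equals that of $\Psi_2^*(x,0)+\Psi_2^*(0,y)$, which is invariant.
\end{proof}

\section{Power of the ETIC Test}

Assumption~\ref{asmp} is in force throughout this section. We write $\xi^\circ,\eta^\circ$ for the matrices $\xi,\eta$ of the normalized data; their diagonals are zero. We write $u_i,v_i$ for the diagonal entries of the raw matrices. Under $\Prob_0$ the four arrays $\xi^\circ,\eta^\circ,u,v$ are independent. Off-diagonal entries have variance $1$, while $u_i$ and $v_i$ have variance $2$. All entries are centered, and their moments of each order are bounded uniformly in $d$.

With $N:=\binom n2$, define from the raw and normalized matrices, respectively,
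\[
H:=N^{-1/2}\sum_{i<j}\xi_{ij}\eta_{ij},\qquad H^\circ:=N^{-1/2}\sum_{i<j}\xi_{ij}^\circ\eta_{ij}^\circ .
\]
Under $\Prob_0$ the summands of $H-H^\circ$ are uncorrelated, so
\begin{equation}\label{eq:HH}
\E_0(H-H^\circ)^2=\E_0\big(\norm{X_1}\norm{X_2}\norm{Y_1}\norm{Y_2}/d^2-1\big)^2\to0.
\end{equation}

\subsection{The Likelihood Ratio}

Let $L$ be the density, with respect to $\Prob_0$, of the mixture of $\Prob_{O\Sigma O'}$ over independent Haar orthogonal matrices $O$ and $O'$. We identify $L$ by matching its second moment, as in \citet{janson}.

\begin{lemma}\label{lem:lr}
If $n\rho/\sqrt2\to\tau<\infty$, then $\E_0L^2\to e^{\tau^2}$ and $L-e^{\tau H-\tau^2/2}\to0$ in $\Prob_0$-probability. Moreover, $H\Rightarrow\calN(0,1)$ under $\Prob_0$.
\end{lemma}

\begin{proof}
\emph{Step 1. The second moment.}
A Gaussian integral gives $\int d\Prob_{\Sigma_1}d\Prob_{\Sigma_2}/d\Prob_0=\det(\Id-\Sigma_1^\top\Sigma_2)^{-n}$. Hence
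\[
\E_0L^2=\E e^{nF},\qquad F:=-\log\det(\Id-OM),\qquad M:=\Sigma O'\Sigma^\top .
\]
We use two facts on Haar matrices. First, on each of the two components of the orthogonal group, a function that is $K$-Lipschitz for the Frobenius norm is sub-Gaussian around its mean with variance proxy $CK^2/d$ \citep[Chapter 5]{meckes19}. Second, for fixed $M\ne0$, the law of $\sqrt d\,\tr(OM)/\norm M_F$ is within $C/d$ of $\calN(0,1)$ in total variation \citep{meckes08}.

Put $R:=n\norm M_F/\sqrt d$. On each component, $\E R^2=n^2\rho^2$. The variance proxy of $R$ is $C(n\norm\Sigma_\op^2/d)^2$, which tends to zero by Assumption~\ref{asmp}(ii). Thus $R\to\sqrt2\tau$ in probability, and $\limsup_n\E e^{KR^2}<\infty$ for every $K$.

Now condition on $O'$ and on the component of $O$. For large $n$ we have $\norm M_\op\le1/2$. As a function of $O$, $F$ is then $2\norm M_F$-Lipschitz, and $F-\tr(OM)$ is $2\norm M_F\norm M_\op$-Lipschitz. Every minor of $O$ of size between $1$ and $d-1$ has mean zero, as one sees by changing the signs of two rows. Hence $\E\tr(OM)=0$ and $\E e^{-F}=1\pm\det M$. Jensen's inequality and the sub-Gaussian bound now give $|\E F|\lesssim\norm M_F^2/d=R^2/n^2$.

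It follows that $\E[e^{2nF}\mid O']\le e^{CR^2}$, so $e^{nF}$ is uniformly integrable. Since $\norm M_\op\to0$, it also follows that $nF=n\tr(OM)+o_P(1)\Rightarrow\calN(0,2\tau^2)$. Therefore $\E_0L^2\to e^{\tau^2}$.

\emph{Step 2. The law of $H$.}
For $i\neq j$ we have $\xi_{ij}\eta_{ij}=\ip{U_i,U_j}$, where $U_i:=X_iY_i^\top/\sqrt d$. Under $\Prob_\Sigma$, the matrix $U_i$ has mean $\Sigma/\sqrt d$ and covariance operator $\mathcal C(U)=(U+\Sigma U^\top\Sigma)/d$. Thus $\norm{\mathcal C}_\op\le2/d$ and $|(\tr\mathcal C^2)^{1/2}-1|\le\rho$.

In the Hoeffding decomposition of $H$, the mean is $\sqrt N\rho\to\tau$, and the linear part has variance at most $4n\rho/d\to0$. The degenerate kernel has a bounded fourth moment and variance $\tr\mathcal C^2\to1$. By \citet[Theorem 1]{hall}, the degenerate part is asymptotically $\calN(0,1)$ if $\tr\mathcal C^4\to0$. This holds because $\norm{\mathcal C}_\op\to0$. So $H\Rightarrow\calN(\tau,1)$ under $\Prob_\Sigma$, and hence under the mixture. The same argument gives $H\Rightarrow\calN(0,1)$ under $\Prob_0$.

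\emph{Step 3. Identification.}
Let $\ell(h):=e^{\tau h-\tau^2/2}$ and $\ell_K:=\min\{\ell,K\}$. By Steps 1 and 2,
\[
\E_0(L-\ell_K(H))^2\to e^{\tau^2}-2\E\ell_K(Z+\tau)+\E\ell_K(Z)^2=\E(\ell(Z)-\ell_K(Z))^2 .
\]
The right side tends to zero as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
Pass to a subsequence along which $n\rho/\sqrt2\to\tau$, and put $K:=e^{\tau z_\alpha-\tau^2/2}$. The infimum is at most $\E_0[L\varphi_n]\le K\alpha+\E_0(L-K)_+$. By Lemma~\ref{lem:lr}, the right side tends to $\Phi(\tau-z_\alpha)$.
\end{proof}

\subsection{From Expansions to Power}

The next lemma treats alternatives on the optimal scale. It needs an expansion under the null only.

\begin{lemma}\label{lem:contiguous}
Let $n\rho/\sqrt2\to\tau<\infty$. Let $g_n(\xi_{12}^\circ,\eta_{12}^\circ)$ and $k_n(u_1,v_1)$ be doubly centered under $\Prob_0$, with bounded fourth moments. Assume that $\E_0g_n^2+\E_0k_n^2=1$ and $\E_0[g_n\,\xi_{12}^\circ\eta_{12}^\circ]\to\gamma$. Put
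\[
W:=N^{-1/2}\sum_{i<j}g_n(\xi_{ij}^\circ,\eta_{ij}^\circ)+n^{-1/2}\sum_ik_n(u_i,v_i).
\]
If $T_n=I_n+\sigma_n(W+o_P(1))$ under $\Prob_0$ for some numbers $\sigma_n>0$, then the power under $\Prob_\Sigma$ tends to $\Phi(\gamma\tau-z_\alpha)$.
\end{lemma}

\begin{proof}
\emph{Step 1. A joint limit under the null.}
Let $\pi$ be a uniform permutation, independent of the data. We show that $(H^\circ,W,W^\pi)$ is asymptotically Gaussian with unit variances, correlation $\gamma$ between the first two coordinates, and an independent third coordinate. We may assume that $\E_0g_n^2$ converges.

Condition on $\pi$ and on $Y_1,\dots,Y_n$. A fixed linear combination of the three statistics is then a sum of two independent parts,
\[
S:=N^{-1/2}\sum_{i<j}g_{ij}(\xi_{ij}^\circ)\qquad\text{and}\qquad S':=n^{-1/2}\sum_ik_i(u_i),
\]
where all the functions $g_{ij}$ and $k_i$ are centered.

The conditional variance of $S$ is an average of a function of $(\eta_{ij}^\circ,\eta^\circ_{\pi(i)\pi(j)})$. Given $\pi$, each summand is independent of all but a fraction $O(1/n)$ of the others. Its two arguments are independent, except for a fraction $O_P(1/n)$ of the pairs. So the conditional variance converges in probability to the value computed with independent arguments. The same holds for $S'$. By double centering, the cross terms between $\pi$ and the identity vanish in the limit. This gives the claimed covariances.

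Lyapunov's theorem applies to $S'$. For $S$ we use the theorem of \citet{dejong}: a sum of degenerate functions of pairs of independent variables, scaled to unit variance, is asymptotically normal if its fourth moment tends to $3$ and the largest variance attached to one index tends to $0$. If the limiting variance of $S$ is zero, there is nothing to prove. The second condition holds because the squares of the $n$ attached variances sum to $O_P(1/n)$.

Expand the fourth moment of $S$ over quadruples of pairs. Terms in which some index occurs only once vanish. Terms on at most three indices contribute $O_P(1/n)$. Terms made of two disjoint repeated pairs contribute three times the squared variance, up to $O_P(1/n)$. The remaining terms are four-cycles.

The integral operator on the sphere with kernel $g_{ij}$ is scalar on each space of spherical harmonics, and it annihilates constants. The other spaces have dimension at least $d$. So its operator norm is at most $d^{-1/2}$ times its Hilbert--Schmidt norm $\norm{g_{ij}}_{L^2}$. The expectation of a four-cycle is the trace of a product of four such operators. The four-cycles therefore contribute $O_P(1/d)$, and the joint limit follows.

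\emph{Step 2. The power.}
Put $\bar T:=(T_n-I_n)/\sigma_n$, and let $\pi'$ be an independent copy of $\pi$. Under $\Prob_0$, the pair $(\bar T^{\pi'},\bar T^{\pi})$ has the same law as $(\bar T,\bar T^\pi)=(W,W^\pi)+o_P(1)$. It thus converges to a pair of independent standard normal variables. By Hoeffding's criterion \citep[Theorem 15.2.3]{lr}, the permutation quantile of $\bar T$ tends to $z_\alpha$ in probability.

So the test agrees with $\mathbf 1\{W>z_\alpha\}$ with $\Prob_0$-probability tending to one. Its power under $\Prob_\Sigma$ equals its power under the mixture. By Lemma~\ref{lem:lr} and \eqref{eq:HH}, this power is
\[
\E_0[L\,\mathbf 1\{W>z_\alpha\}]+o(1)\to\E\Big[e^{\tau Z-\tau^2/2}\,\mathbf 1\big\{\gamma Z+\sqrt{1-\gamma^2}Z'>z_\alpha\big\}\Big]=\Phi(\gamma\tau-z_\alpha).\qedhere
\]
\end{proof}

Below the transition, the relevant alternatives are not contiguous to the null. There we work directly under $\Prob_\Sigma$.

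\begin{lemma}\label{lem:norms}
Let $k_n(u_1,v_1)$ be doubly centered with unit variance under $\Prob_0$. Assume that $|k_n(u,v)|\lesssim1+u^2+v^2$ and that $k_n$ converges locally uniformly to a continuous function. Put $V:=n^{-1/2}\sum_ik_n(u_i,v_i)$. Suppose that under $\Prob_\Sigma$, for a uniform permutation $\pi$,
\[
T_n^\pi=I_n+\sigma_n(V^\pi+o_P(1)),\qquad T_n=I_n+\sigma_n(V-\E_\Sigma V+\delta+o_P(1)),
\]
with the same $I_n$ and $\sigma_n>0$ in both, and a constant $\delta$. Then the power tends to $\Phi(\delta-z_\alpha)$.
\end{lemma}

\begin{proof}
Since $\rho\to0$, the pair $(u_1,v_1)$ has the same Gaussian limit under $\Prob_\Sigma$ and $\Prob_0$. Hence $\Var_\Sigma k_n\to1$, and $V-\E_\Sigma V\Rightarrow\calN(0,1)$ by Lyapunov's theorem.

Let $K_{ij}:=k_n(u_i,v_j)$. For $i\ne j$, this variable has its null law, and it has conditional mean zero given either observation. Second moment bounds give
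\[
K_{\cdot\cdot}=O_P(1/n),\qquad\Av_{ij}\tilde K_{ij}^2=1+o_P(1),\qquad\Av_{ij}|\tilde K_{ij}|^3=O_P(1).
\]
Given the data, $V^\pi$ has mean $\sqrt nK_{\cdot\cdot}$ and variance $\frac n{n-1}\Av_{ij}\tilde K_{ij}^2$. By \citet{bolthausen}, its standardized law is within $Cn^{-1/2}\Av_{ij}|\tilde K_{ij}|^3/(\Av_{ij}\tilde K_{ij}^2)^{3/2}$ of $\calN(0,1)$ in Kolmogorov distance. So the permutation quantile of $(T_n-I_n)/\sigma_n$ tends to $z_\alpha$ in probability, and the claim follows.
\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorems~\ref{thm:raw} and~\ref{thm:sphere}]
It suffices to prove each claim along a further subsequence of any given subsequence. We may therefore assume that one of the cases below holds for all $n$, and that each scalar sequence that appears has a limit in $[0,\infty]$.

In this proof, $\xi$ and $\eta$ refer to the data on which the test is run. For large $n$ we have $n\le d^2$. By Markov's inequality with a high moment, all entries of $\xi$ and $\eta$ have modulus at most $d^{1/8}$ with probability tending to one. This event is invariant, and we work on it. Steps 1--3 treat $t\le d^{1/4}$, and Steps 4--5 treat $t>d^{1/4}$.

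\emph{Step 1. The coefficients.}
Let $t\le d^{1/4}$, so that $\beta\le d^{-1/4}$. We have
\begin{equation}\label{eq:sizes}
\theta\le s,\qquad A\gtrsim n^{-1/2},\qquad\tfrac12sA\le B\le3sA .
\end{equation}
The first bound follows from the definitions. For the second, $1-s\gtrsim n^{-1/2}$ if $e^t\le n^{3/4}$, and $\theta\gtrsim n^{-1/4}$ otherwise. For the third, note that $(1-\theta)^2/(1-2\theta^2)\in[\frac12,1]$. Note also that $\theta^2\le2sA$, by considering $s\le\frac12$ and $s>\frac12$ separately. Define
\begin{equation}\label{eq:r1}
r_n:=\frac{\sqrt{2A^2/n^2+4B^2/n}}{A+2B}\asymp\frac1n+\frac s{\sqrt n}.
\end{equation}
Since $s+1/n\asymp\min\{1,e^{2t}/n\}$, this has the order stated in Theorem~\ref{thm:raw}. If $e^{2t}=o(n)$, then $t\le d^{1/4}$ for large $n$, and $s\to0$, $A\to\frac12$ and $B\sim s/2$. This gives the stated asymptotic formula for $r_n$.

\emph{Step 2. Reduction to the quadratic term.}
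For normalized data, work under $\Prob_0$, and put $\zeta:=1/n$ and $\varsigma:=A/n$. For raw data, work under $\Prob_0$ or under $\Prob_\Sigma$ with $\rho=O(r_n)$, and put $\zeta:=n^{-1/2}$ and $\varsigma:=A/n+B/\sqrt n$. We claim that, for $\pi$ the identity or uniform, and with the same $I_n$ in both cases,
\begin{equation}\label{eq:reduction}
\frac{t}{\beta^2}\,T_n^\pi=I_n+A\Av_{ij}\tilde\xi_{ij}\tilde\eta^\pi_{ij}+B\Av_i\tilde\xi_{ii}\tilde\eta_{ii}^\pi+o_P(\varsigma).
\end{equation}
Apply Proposition~\ref{prop:expansion}(i) with $m=40$. After division by $\beta^2$, the remainder is $O(d^{1/4-39/8})=o(n^{-3/2})=o(\varsigma)$.

By Lemma~\ref{lem:graphs}, every graph average equals a constant plus $O_P(\zeta)$. We absorb these constants into $I_n$. Replacing $\omega_n$ by $(\theta,s,0)$ in $\Lambda_2$ then costs $O_P(\zeta/n)$. This is $o_P(\varsigma)$, since \eqref{eq:sizes} gives $\varsigma\gtrsim\zeta/\sqrt n$. It remains to bound $\beta^{k-2}\Lambda_k$ for $3\le k\le40$.

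Suppose first that $s\le\frac12$. Then $A\ge\frac14$ and $t\le\log n$. For normalized data the error is $O_P(\beta/n)=o_P(\varsigma)$. For raw data, compare $\omega_n$ with $(0,0,0)$, which is at distance $O(s+1/n)$. By Proposition~\ref{prop:expansion}(iii) and the loopless case of Lemma~\ref{lem:graphs}, the error is
\[
\beta\cdot O_P\big(\rho+n^{-1}+(nd)^{-1/2}+sn^{-1/2}\big).
\]
This is $o_P(\varsigma)$, because $\beta\to0$, $\rho=O(\varsigma)$, and $\beta(nd)^{-1/2}\le\log n/(d\sqrt n)=o(1/n)$.

Suppose now that $s>\frac12$. Then $\varsigma\asymp A\zeta$ for both kinds of data. Moreover $\beta^2=o(A)$. Indeed, either $t\ge\log n$ and $A\gtrsim1$, or $\beta^2\le\log^2n/d=o(n^{-1/2})$. So the terms with $k\ge4$ contribute $O_P(\beta^2\zeta)=o_P(\varsigma)$. For $k=3$, compare $\omega_n$ with $(0,1,0)$, which is at distance $O(\sqrt A)$. By Proposition~\ref{prop:expansion}(iii), the error is $O_P(\beta\sqrt A\,\zeta)=o_P(\varsigma)$. This proves \eqref{eq:reduction}.

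\emph{Step 3. The power when $t\le d^{1/4}$.}
For normalized data, Lemma~\ref{lem:quadratic} turns the right side of \eqref{eq:reduction} into $I_n+(\sqrt2A/n)(H^\circ+o_P(1))$. Lemma~\ref{lem:contiguous} applies with $\gamma=1=\eff(0)$.

For raw data, put $V:=n^{-1/2}\sum_iu_iv_i/2$. If $s\sqrt n$ is bounded, then $n\rho=O(1)$ and $B/A\to0$. Under $\Prob_0$, Lemma~\ref{lem:quadratic} gives
\[
\frac t{\beta^2}\,T_n=I_n+\frac{\sqrt2A}nH^\circ+\frac{2B}{\sqrt n}V+o_P(\varsigma).
\]
Lemma~\ref{lem:contiguous} applies with $\gamma=\lim(1+2nB^2/A^2)^{-1/2}$, and then $\gamma\tau=\lim\rho/r_n$.

If $s\sqrt n\to\infty$, then $A/n=o(B/\sqrt n)$. Under $\Prob_\Sigma$, Lemma~\ref{lem:quadratic} gives
\[
\frac t{\beta^2}\,T_n^\pi=I_n+\frac{2B}{\sqrt n}(V^\pi+o_P(1)),\qquad
\frac t{\beta^2}\,T_n=I_n+A\rho+\frac{2B}{\sqrt n}(V+o_P(1)).
\]
Since $\E_\Sigma V=\sqrt n\rho$, Lemma~\ref{lem:norms} applies with $\delta=\lim(A+2B)\rho\sqrt n/(2B)=\lim\rho/r_n$.

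\emph{Step 4. Normalized data when $t>d^{1/4}$.}
For both kinds of data and $i\ne j$, we have $|a_{ij}-1|\le2d^{-3/8}$ and $|b_{ij}-1|\le2d^{-3/8}$. Put
\[
D_{ij}:=\sqrt d\,(a_{ij}-b_{ij})=\eta_{ij}-\xi_{ij}+\tfrac12(\xi_{ii}+\xi_{jj}-\eta_{ii}-\eta_{jj}).
\]
Proposition~\ref{prop:frozen} gives, uniformly in $\pi$,
\begin{equation}\label{eq:frozen}
\sqrt d\,(1+\beta^{-1})\,T_n^\pi=I_n-\frac1{n^2}\sum_{i\ne j}\psi_\beta(D^\pi_{ij})+O\big(\sqrt d\,ne^{-d^{1/4}/2}\big).
\end{equation}
The error is $o(1/n)$. The functions in \eqref{eq:psi} satisfy $\psi_\beta(0)=0$ and $|\psi_\beta'(w)|\le\frac12+\frac{|w|}4$. They depend continuously on $\beta\in[0,\infty]$, locally uniformly in $w$. Let $\beta_*$ be the limit of $\beta$.

For normalized data, $D_{ij}=\eta^\circ_{ij}-\xi^\circ_{ij}$. Sums over all pairs of a function of $\xi^\circ_{ij}$ alone, or of $\eta^\circ_{ij}$ alone, are invariant. So we may replace $-\psi_\beta(\eta^\circ_{ij}-\xi^\circ_{ij})$ by its doubly centered version. Let $g_n$ be this version, scaled to unit variance. Under $\Prob_0$ we have $(\xi_{12}^\circ,\eta_{12}^\circ)\Rightarrow(Z,Z')$ with all moments. Hence Lemma~\ref{lem:contiguous} applies with $k_n=0$ and $\gamma=\eff(\beta_*)$. Together with Step 3 and Lemma~\ref{lem:eff}, this proves Theorem~\ref{thm:sphere}.

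\emph{Step 5. Raw data when $t>d^{1/4}$.}
Write $\mathbf z_i:=(X_i,Y_i)$ and $\chi(\mathbf z_1,\mathbf z_2):=-\psi_\beta(D_{12})$. Let
\[
\chi(\mathbf z_1,\mathbf z_2)=\E_0\chi+\chi_1(\mathbf z_1)+\chi_1(\mathbf z_2)+\chi_2(\mathbf z_1,\mathbf z_2)
\]
be the Hoeffding decomposition under $\Prob_0$. By rotation invariance, $\chi_1(\mathbf z_1)$ is a function of $(u_1,v_1)$ only. It grows at most quadratically. Up to a constant, it converges locally uniformly to $-\E\psi_{\beta_*}((u-v)/2+\sqrt3Z)$. This limit has a strictly positive mixed derivative, so it is not additive in $u$ and $v$. Hence the doubly centered version of $\chi_1$ has the form $c_nk_n$, where $k_n$ is as in Lemma~\ref{lem:norms} and $c_n$ has a positive finite limit. The additive part of $\chi_1$ contributes an invariant term to \eqref{eq:frozen}.

Next we control $R^\pi:=n^{-2}\sum_{i\ne j}\chi_2(\mathbf z_i^\pi,\mathbf z_j^\pi)$ under $\Prob_\Sigma$. Let $\fix(\pi)$ be the number of fixed points of $\pi$. If $\pi(i)\ne i$, then $\mathbf z_i^\pi$ has the null law, and it is independent of the family $\{\mathbf z_j^\pi:j\ne i,\pi(i),\pi^{-1}(i)\}$. By degeneracy, only $O(n^2+n\fix(\pi)^2+\fix(\pi)^4)$ quadruples contribute to $\E[(R^\pi)^2\mid\pi]$. For uniform $\pi$ we have $\fix(\pi)=O_P(1)$, so $R^\pi=O_P(1/n)$.

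Now let $\pi$ be the identity. Since $\rho\to0$, the entries of $\xi$ and $\eta$ among three observations have the same Gaussian limit under $\Prob_\Sigma$ and $\Prob_0$. Hence $\E_\Sigma[\chi_2(\mathbf z_1,\mathbf z_2)\chi_2(\mathbf z_1,\mathbf z_3)]$ tends to its null value, which is zero. It follows that $R=\E_\Sigma\chi_2+o_P(n^{-1/2})$.

Since $2c_n\E_\Sigma k_n+\E_\Sigma\chi_2=\E_\Sigma\chi-\E_0\chi$, the hypotheses of Lemma~\ref{lem:norms} hold with
\[
\delta=\lim\frac{\sqrt n\,(\E_\Sigma\chi-\E_0\chi)}{2c_n},
\]
provided this limit is finite. To compute it, let $\varrho_1,\dots,\varrho_d$ be the singular values of $\Sigma$. After rotations we may take $\Sigma$ diagonal. Then $D_{12}$ has the law of $\ip{X_1+Y_1,X_1-Y_1}/\sqrt d$, and the two factors are independent. This is the law of $\sqrt{G_\Sigma}\,Z$, where
\[
G_\Sigma:=\frac4d\sum_{l=1}^d(1-\varrho_l^2)Z_l^2 .
\]
Put $\mu_n(w):=\E\psi_\beta(\sqrt wZ)$. The derivative $\mu_n'$ is $O(1+w^{-1/2})$, and it converges locally uniformly on $(0,\infty)$ to a positive continuous function. The difference $G_0-G_\Sigma$ has mean $4\rho$ and $L^2$ norm $O(\rho)$. Moreover, $G_0/2\le G_\Sigma\le G_0$ for large $n$, both variables tend to $4$, and $G_0$ has bounded negative moments. The mean value theorem and the Cauchy--Schwarz inequality give
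\[
\E_\Sigma\chi-\E_0\chi=\E[\mu_n(G_0)-\mu_n(G_\Sigma)]=4\rho\,(\mu_n'(4)+o(1)).
\]
Therefore $\delta=\lim\rho/r_n$, where
\begin{equation}\label{eq:r2}
r_n:=\frac{c_n}{2\sqrt n\,\mu_n'(4)}\asymp n^{-1/2}.
\end{equation}
This proves the power formula of Theorem~\ref{thm:raw} in all cases.

For the last two claims of that theorem, pass to a subsequence along which either $e^{2t}=o(n)$ or $e^{2t}\gtrsim n$. In the first case, use the asymptotic formula for $r_n$. In the second case, $nr_n\to\infty$ and $\log n-4t\to-\infty$.
\end{proof}

\section{Technical Lemmas}

The summand of $h_G(\xi,\eta^\pi)$ indexed by $\phi$ is called a \emph{monomial}. Under $\Prob_0$, all monomials with $\phi$ injective have the same expectation $m_G$, whatever $\pi$ is.

\begin{lemma}\label{lem:graphs}
Fix a graph $G$, and put $h:=h_G(\xi,\eta^\pi)$. The following bounds hold uniformly over deterministic permutations $\pi$.
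\begin{enumerate}[label=(\roman*)]
\item For normalized data under $\Prob_0$, we have $\E(h-m_G)^2\lesssim n^{-2}$.
\item For raw data under any $\Prob_\Sigma$, we have $|\E h-m_G|\lesssim\rho+n^{-1}$ and
\[
\Var h\lesssim\begin{cases}
n^{-1}&\text{always},\\
n^{-2}+(nd)^{-1}&\text{if $G$ has no loops},\\
n^{-2}+\rho(nd)^{-1}&\text{if $|E_x|=|E_y|=1$ and one of the two edges is not a loop}.
\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All monomials have bounded second moments, and a fraction $O(1/n)$ of the maps $\phi$ are not injective.

(i) We may take $\pi$ to be the identity. By rotation invariance, the conditional expectation of a monomial given one observation is constant. So two monomials are uncorrelated unless they share at least two indices. This happens for a fraction $O(n^{-2})$ of the pairs.

(ii) After rotations, $\Sigma$ is diagonal with entries $\varrho_l$. Each entry of $\xi$ or $\eta$ is $d^{-1/2}$ times a sum of centered contributions from the $d$ coordinates, and different coordinates are independent. A joint cumulant of $m\ge2$ entries therefore equals $d^{-m/2}\sum_lq(\varrho_l)$, where $q$ is a polynomial determined by the pattern of indices. Replacing every $Y_i$ by $-Y_i$ shows that $q$ is even. So the cumulant is $O(d^{1-m/2})$, and it differs from its null value by $O(\rho d^{1-m/2})$. The bound on $\E h$ follows from the moment--cumulant formula.

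The \emph{support} of a monomial is the set of observations it involves. Two monomials with disjoint supports are independent, and supports meet for a fraction $O(1/n)$ of the pairs. This gives the first variance bound.

Call a pair of monomials \emph{good} if both maps are injective, and each off-diagonal entry of either monomial has an index outside the support of the other. Pairs whose supports meet and which are not good form a fraction $O(n^{-2})$.

The covariance of two monomials is a sum of products of cumulants. The sum is over partitions of their entries in which some block meets both monomials. For a good pair, a block has zero cumulant if one monomial contributes exactly one entry to it and that entry is off-diagonal. Indeed, some index $i$ then occurs only once in the block, and we can replace $(X_i,Y_i)$ by $(-X_i,-Y_i)$.

If $G$ has no loops, a contributing block that meets both monomials thus has at least four entries. The covariance of a good pair is then $O(1/d)$. In the last case, only the block of all four entries can contribute. It mixes entries of $\xi$ and $\eta$, so its null value is zero, and it is $O(\rho/d)$.
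\end{proof}

\begin{lemma}\label{lem:quadratic}
Under Assumption~\ref{asmp}(i), the following hold.
\begin{enumerate}[label=(\roman*)]
\item Under $\Prob_0$, for both kinds of data, $\Av_{ij}\tilde\xi_{ij}\tilde\eta_{ij}=(\sqrt2/n)(H^\circ+o_P(1))$. For normalized data, also $\Av_i\tilde\xi_{ii}\tilde\eta_{ii}=O_P(n^{-3/2})$.
\item Consider raw data under $\Prob_\Sigma$ with $\rho=O(n^{-1/2})$, where $\Sigma=0$ is allowed. For $\pi$ the identity or uniform,
\[
\Av_i\tilde\xi_{ii}\tilde\eta^\pi_{ii}=\Av_iu_iv_{\pi(i)}+O_P(1/n).
\]
Moreover, $\Av_{ij}\tilde\xi_{ij}\tilde\eta^\pi_{ij}$ is $\rho+O_P(1/n)$ for the identity, and $O_P(1/n)$ for uniform $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the identities
\[
\Av_{ij}\tilde\xi_{ij}\tilde\eta_{ij}=\Av_{ij}\xi_{ij}\eta_{ij}-2\Av_i\xi_{i\cdot}\eta_{i\cdot}+\xi_{\cdot\cdot}\eta_{\cdot\cdot},\qquad
\tilde\xi_{ii}=\xi_{ii}-2\xi_{i\cdot}+\xi_{\cdot\cdot}.
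\]
(i) The entries $(\xi_{ij})_{i\le j}$ are uncorrelated, and $\eta$ is an independent copy of $\xi$. Computing second moments shows that $\Av_i\xi_{i\cdot}\eta_{i\cdot}$, $\xi_{\cdot\cdot}\eta_{\cdot\cdot}$ and $n^{-1}\Av_i\xi_{ii}\eta_{ii}$ are all $O_P(n^{-3/2})$. Both claims follow, using \eqref{eq:HH} for raw data.

(ii) Apart from $\Av_iu_iv_{\pi(i)}$, each term in the two expansions falls under the last case of Lemma~\ref{lem:graphs}(ii). Its variance given $\pi$ is $O(n^{-2})$, because $\rho/d=O(1/n)$. For the means, we use
\[
\E_\Sigma[\xi_{ij}\eta_{kl}]=\rho(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\]
A term whose graph has a vertex of degree one thus has mean $O(\rho/n)$. The only other term is $\Av_{ij}\xi_{ij}\eta_{ij}^\pi$, whose mean given $\pi$ is $\rho(\fix(\pi)^2+\fix(\pi^2))/n^2$. This equals $\rho+\rho/n$ for the identity, and it is $O_P(\rho/n^2)$ for uniform $\pi$.
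\end{proof}

\begin{lemma}\label{lem:eff}
The function $\eff$ has the properties stated in Theorem~\ref{thm:sphere}.
\end{lemma}

\begin{proof}
Continuity follows from dominated convergence. The doubly centered version of $-(Z-Z')^2$ is $2ZZ'$, so $\eff(0)=1$.

Let $0<\beta<\infty$. Gaussian integration by parts shows that the coefficient of $\psi_\beta(Z-Z')$ on the orthonormal Hermite polynomial of bidegree $(j,k-j)$ is $\pm\E\psi_\beta^{(k)}(Z-Z')/\sqrt{j!(k-j)!}$. It vanishes for odd $k$. Double centering keeps the terms with $1\le j\le k-1$. Also $-\E[\psi_\beta(Z-Z')ZZ']=\E\psi_\beta''(Z-Z')>0$.

The function $\psi_\beta''$ is proportional to a logistic density, whose Fourier transform is proportional to $w/\sinh(\pi w/\beta)$. Let $M_m(\beta)$ be the moment of order $2m$ of the probability density proportional to $e^{-w^2}w/\sinh(\pi w/\beta)$. Fourier inversion gives
\[
\eff(\beta)^{-2}=\sum_{m\ge0}\frac{2^{2m+2}-2}{(2m+2)!}\,M_m(\beta)^2 .
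\]
For $\beta_1<\beta_2$, the ratio $\sinh(\pi w/\beta_1)/\sinh(\pi w/\beta_2)$ is strictly increasing in $|w|$. So $M_m$ is strictly increasing for each $m\ge1$, and $\eff$ is strictly decreasing.

Finally, $-\E[|Z-Z'|ZZ']=1/\sqrt\pi$. The doubly centered version of $|Z-Z'|$ has variance
\[
\E|Z-Z'|^2+(\E|Z-Z'|)^2-2\E\big[|Z-Z_1|\,|Z-Z_2|\big]
=2+\frac4\pi-2\Big(\frac13+\frac{2\sqrt3}\pi\Big)=\frac4\pi\Big(1+\frac\pi3-\sqrt3\Big).
\]
This gives the value of $\eff(\infty)$.
\end{proof}

\end{document}
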